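\documentclass[final,reqno]{siamltex1213}
\usepackage{amsmath,amssymb}

\newcommand{\ft}{\tilde{f}}
\newcommand{\et}{\tilde{e}}
\newcommand{\Minv}{M^{\dagger_{\epsilon}}}

\title{A short convergence proof for structure-preserving Gaussian elimination on the disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of a theorem of Wilber, Townsend, and Wright: structure-preserving Gaussian elimination converges geometrically for block-mirror centrosymmetric functions that are continuous in one variable, and analytic and uniformly bounded in a sufficiently large stadium in the other. The proof uses the pigeonhole principle and one application of the maximum modulus principle. It needs no earlier convergence theorem and does not separate rank~1 from rank~2 steps. Under the original hypotheses, it gives an explicit constant and replaces the rate $\min\{\kappa,\alpha^{-1}\}^{-k}$ by $\kappa^{-k}$, where $\kappa$ measures the size of the stadium and $\alpha$ is the coupling parameter.
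\end{abstract}

\section{Introduction}
Low rank approximation reduces many computations with a function on the unit disk to computations in one variable. Wilber, Townsend, and Wright~\cite{disk} build such approximations by doubling the function up to a rectangle and then applying Gaussian elimination (GE) with $2\times2$ pivots that respect the resulting symmetry. Their main theorem~\cite[Sec.~3.4]{disk} states that the error decays geometrically, provided that the doubled function has a bounded analytic continuation in one variable to a large enough neighborhood of its interval.

The procedure runs two eliminations together, one on the even part of the residual and one on the odd part. The difficulty is that a step may update either part or both, so there is no guarantee that a given part is updated often. We avoid this by estimating only one part, at only one step. One of the two parts is the larger in at least half of the steps. The last time it is the larger, it has many zeros and is therefore small, and the other part is smaller still. A crude growth bound covers the remaining steps.

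Section~\ref{sec:existing} reviews earlier arguments and identifies what we borrow from them. Section~\ref{sec:GE} describes the procedure and proves the theorem (Theorem~\ref{thm:main}). Section~\ref{sec:variants} treats analyticity in the radial variable, and shows that a smaller region suffices in the angular variable.

\section{Existing techniques for proving convergence}\label{sec:existing}
Three lines of work are relevant.

\subsection{Counting zeros}
Townsend and Trefethen~\cite[Thm.~8.1]{TT} prove geometric convergence of ordinary GE with complete pivoting for functions that are analytic and bounded in a large stadium. Each step at most doubles the residual in the stadium and gives it one more zero, and the zeros outweigh the growth. Our proof rests on their idea, though it does not invoke their theorem.

\subsection{Coupled elimination}\label{sec:coupled}
The splitting of a $2\times2$ step into even and odd steps is due to Townsend, Wilber, and Wright~\cite[Sec.~3.2]{sphere}, who also obtain convergence for certain analytic functions on the sphere. The growth bound $1+\alpha^{-1}$ is found in~\cite[Sec.~3.4]{disk}. We use both, and derive them again below.

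The only earlier argument that we know for the theorem itself is the one in~\cite{disk}. It is an induction with three cases, and it appeals both to~\cite[Thm.~8.1]{TT} and to a generalization of that theorem which is not written out. It also uses these results in the form of a contraction by $\kappa^{-1}$ at each individual step, and such a contraction can fail. For example, $\ft=1-\rho^2\sin^2\theta$ satisfies the hypotheses for every $\kappa>1$ and has no odd part. The admissible pivot $(\theta,\rho)=(0,1)$ leaves the residual $(1-\rho^2)\sin^2\theta$, whose maximum equals that of $\ft$. Our proof uses no one-step contraction, so it also closes this gap.

\subsection{Pivot submatrices}
Cortinovis, Kressner, and Massei~\cite[Cor.~13]{CKM} reduce the region of analyticity needed for ordinary GE by estimating the inverse of the pivot submatrix. Like them, we use a growth bound to pass from an earlier small residual to the current one (see~\cite[eq.~(11)]{CKM}). Gilles~\cite[Cor.~3.4]{Gilles} estimates the determinant of this submatrix instead, which allows approximate pivoting and any Bernstein ellipse. His bound concerns the smallest residual produced so far. Neither paper treats the coupled procedure, and we do not need their matrix estimates.

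\section{Gaussian elimination for functions on the disk}\label{sec:GE}
Throughout, $\|\cdot\|_\infty$ is the supremum norm on $[-\pi,\pi]\times[-1,1]$. A function $\ft$ on this rectangle is \emph{block-mirror centrosymmetric} (BMC) if
\[
\ft(\theta-\pi,\rho)=\ft(\theta,-\rho),\qquad (\theta,\rho)\in[0,\pi]\times[-1,1].
\]
Every $f$ on the disk gives a BMC function $\ft(\theta,\rho)=f(\rho\cos\theta,\rho\sin\theta)$.

\subsection{Structure-preserving Gaussian elimination}
We recall the procedure of~\cite[Secs.~3.2--3.3]{disk}, numbering its steps from $0$. Fix a coupling parameter $0<\alpha\le1$ and let $\et_0=\ft$. Step $k$ selects any $(\theta_k,\rho_k)\in[0,\pi]\times[0,1]$ that maximizes the largest singular value $\sigma_1(M)=\max\{|a+b|,|a-b|\}$ of
\[
M=\begin{bmatrix}a&b\\ b&a\end{bmatrix},\qquad a=\et_k(\theta_k-\pi,\rho_k),\quad b=\et_k(\theta_k,\rho_k),
\]
and sets
\begin{equation}\label{eq:step}
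\et_{k+1}(\theta,\rho)=\et_k(\theta,\rho)-
\begin{bmatrix}\et_k(\theta_k-\pi,\rho)&\et_k(\theta_k,\rho)\end{bmatrix}
\Minv
\begin{bmatrix}\et_k(\theta,\rho_k)\\ \et_k(\theta,-\rho_k)\end{bmatrix}.
\end{equation}
Here the pseudoinverse $\Minv$ discards any singular value below $\epsilon=\alpha\sigma_1(M)$:
\[
\Minv=\frac{m^+}{2}\begin{bmatrix}1&1\\1&1\end{bmatrix}+\frac{m^-}{2}\begin{bmatrix}1&-1\\-1&1\end{bmatrix},
\qquad
m^\pm=\begin{cases}1/(a\pm b),&|a\pm b|\ge\epsilon,\\ 0,&\text{otherwise}.\end{cases}
\]
The approximant after $k$ steps is $\ft_k=\ft-\et_k$. If a residual vanishes identically, then the procedure stops and all later residuals are taken to be zero.

\subsection{The even and odd parts of a step}
Define
\[
\et_k^\pm(\theta,\rho)=\et_k(\theta,\rho)\pm\et_k(\theta,-\rho),\qquad
s_k=\max\{\|\et_k^+\|_\infty,\|\et_k^-\|_\infty\}.
\]
Since $\et_k=\frac12(\et_k^++\et_k^-)$, we have $\|\et_k\|_\infty\le s_k$, and $\et_k$ is BMC exactly when
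\begin{equation}\label{eq:parity}
\et_k^\pm(\theta-\pi,\rho)=\pm\et_k^\pm(\theta,\rho),\qquad (\theta,\rho)\in[0,\pi]\times[-1,1].
\end{equation}
If $\et_k$ is BMC, the term subtracted in~\eqref{eq:step} is $\frac12\sum_\pm m^\pm\et_k^\pm(\theta_k-\pi,\rho)\,\et_k^\pm(\theta,\rho_k)$. One summand is even in $\rho$ and the other is odd, so
\begin{equation}\label{eq:split}
\et_{k+1}^\pm(\theta,\rho)=\et_k^\pm(\theta,\rho)-m^\pm\,\et_k^\pm(\theta_k-\pi,\rho)\,\et_k^\pm(\theta,\rho_k).
\end{equation}
This update preserves~\eqref{eq:parity}. Hence \eqref{eq:parity} and~\eqref{eq:split} hold at every step.

Finally, $a\pm b=\et_k^\pm(\theta_k-\pi,\rho_k)$, and by symmetry $|\et_k^\pm|$ takes all of its values on each quadrant of the rectangle. The pivoting rule therefore makes $\sigma_1(M)=s_k$, and so
\begin{equation}\label{eq:mult}
|m^\pm|\,\|\et_k^\pm\|_\infty\le\alpha^{-1}.
\end{equation}
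We say that the sign $\tau\in\{+,-\}$ \emph{leads} step $k$ if $|\et_k^\tau(\theta_k-\pi,\rho_k)|=s_k$. Every step has a leading sign, and for that sign $\|\et_k^\tau\|_\infty=s_k$ and $m^\tau=1/\et_k^\tau(\theta_k-\pi,\rho_k)$.

\subsection{Convergence}
The \emph{stadium} $S_\beta$ about a real interval is the set of complex numbers within distance $\beta$ of that interval. We write
\[
\gamma=1+\alpha^{-1}=\max\{2,1+\alpha^{-1}\}.
\]

\begin{theorem}\label{thm:main}
Let $\kappa>1$, and let $S_\beta$ be the stadium of radius $\beta=2\pi\gamma\kappa$ about $[-\pi,\pi]$. Let $\ft:[-\pi,\pi]\times[-1,1]\to\mathbb{R}$ be a BMC function such that each $\ft(\theta,\cdot)$ is continuous and each $\ft(\cdot,\rho)$ is analytic in $S_\beta$, with $|\ft|\le B$ on $S_\beta\times[-1,1]$.\footnote{By Cauchy's estimate, $\ft$ is Lipschitz in $\theta$ on $[-\pi,\pi]$, uniformly in $\rho$. Thus $\ft$ and the residuals are jointly continuous, and the pivots exist. If analyticity is assumed only in the interior of $S_\beta$, apply the maximum modulus principle below on $S_{\beta'}$ and let $\beta'\uparrow\beta$.} Then
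\[
\|\ft-\ft_k\|_\infty\le C\kappa^{-k},\qquad C=2B\gamma\kappa,\qquad k\ge0.
\]
In particular, $\|\ft-\ft_k\|_\infty\le C\mu^{-k}$ with $\mu=\min\{\kappa,\alpha^{-1}\}$, as stated in~\cite{disk}.
\end{theorem}

\begin{proof}
Fix $k$ with $\et_k\not\equiv0$ and let $n=\lfloor k/2\rfloor$. Some sign $\tau$ leads at least $n+1$ of the steps $0,1,\dots,k$. Let $j$ be the last of these steps that it leads.

\emph{Growth.} By~\eqref{eq:split} and~\eqref{eq:mult}, step $i$ subtracts from each slice $\et_i^\pm(\cdot,\rho)$ the slice $\et_i^\pm(\cdot,\rho_i)$ times a number of modulus at most $\alpha^{-1}$. The slices therefore remain analytic in $S_\beta$, and a uniform bound on them, whether on $S_\beta$ or on $[-\pi,\pi]$, grows by a factor of at most $\gamma$ per step. Hence
\begin{equation}\label{eq:growth}
|\et_j^\tau|\le2B\gamma^j\ \text{ on }S_\beta\times[-1,1],\qquad\quad
\|\et_k\|_\infty\le s_k\le\gamma^{k-j}s_j=\gamma^{k-j}\|\et_j^\tau\|_\infty.
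\end{equation}

\emph{Zeros.} Call $t$ a zero of $\et_i^\tau$ if $\et_i^\tau(t,\rho)=0$ for all $\rho$. By~\eqref{eq:split}, no step destroys a zero. If $\tau$ leads step $i$, then $\theta_i-\pi$ is a zero of $\et_{i+1}^\tau$ by~\eqref{eq:split}, and so is $\theta_i$ by~\eqref{eq:parity}. Both are new, because $|\et_i^\tau(\cdot,\rho_i)|=s_i>0$ at these two points. Since $\tau$ leads at least $n$ steps before step $j$, the function $\et_j^\tau$ has $2n$ distinct zeros $t_1,\dots,t_{2n}\in[-\pi,\pi]$.

\emph{Maximum modulus.} The polynomial $\omega(z)=(z-t_1)\cdots(z-t_{2n})$ satisfies $|\omega|\le(2\pi)^{2n}$ on $[-\pi,\pi]$ and $|\omega|\ge\beta^{2n}$ on the boundary of $S_\beta$. Applying the maximum modulus principle to each analytic function $\et_j^\tau(\cdot,\rho)/\omega$ gives $\|\et_j^\tau\|_\infty\le2B\gamma^j(2\pi/\beta)^{2n}$. By~\eqref{eq:growth} and $2n\ge k-1$,
\[
\|\et_k\|_\infty\le2B\gamma^k(\gamma\kappa)^{-2n}\le2B\gamma^k(\gamma\kappa)^{1-k}=C\kappa^{-k},
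\]
as claimed.
\end{proof}

\section{Two variants}\label{sec:variants}
The proof of Theorem~\ref{thm:main} is complete. Changing the divisor $\omega$ gives two further results.

\subsection{Analyticity in the radial variable}
It is remarked in~\cite{disk} that the two variables can be exchanged. Here is a precise statement.

\begin{theorem}
Let $\kappa>1$, and let $S_\beta$ be the stadium of radius $\beta=2\gamma\kappa$ about $[-1,1]$. Let $\ft$ be a real BMC function such that each $\ft(\cdot,\rho)$ is continuous and each $\ft(\theta,\cdot)$ is analytic in $S_\beta$, with $|\ft|\le B$ on $[-\pi,\pi]\times S_\beta$. Then $\|\ft-\ft_k\|_\infty\le2B\gamma\kappa^{1-k}$ for $k\ge0$.
\end{theorem}

\begin{proof}
Choose $n$, $\tau$, and $j$ as before, and read~\eqref{eq:split} as an operation on the slices $\et_i^\pm(\theta,\cdot)$. The multipliers $m^\pm\et_i^\pm(\theta,\rho_i)$ are again bounded by~\eqref{eq:mult}, so \eqref{eq:growth} holds with $[-\pi,\pi]\times S_\beta$ in place of $S_\beta\times[-1,1]$. Common zeros of the slices persist, and a step $i$ led by $\tau$ adds the new zeros $\rho_i$ and $-\rho_i$. If $\rho_i=0$, then $\tau=+$ because the odd part vanishes at $\rho=0$. The slices are then even, so this zero is at least double. Thus the slices of $\et_j^\tau$ share $2n$ zeros in $[-1,1]$, counted with multiplicity. The maximum modulus argument now applies with $2/\beta=(\gamma\kappa)^{-1}$ in place of $2\pi/\beta$.
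\end{proof}

\subsection{A smaller stadium}
In the angular variable, periodicity lets us replace the polynomial $\omega$ by a product of sines.

\begin{theorem}
Let $\ft$ be as in Theorem~\ref{thm:main}, but with an arbitrary radius $\beta>0$. Then
\[
\|\ft-\ft_k\|_\infty\le2B\gamma^k(\sinh\beta)^{-\lfloor k/2\rfloor},\qquad k\ge0.
\]
In particular, the convergence is geometric if $\sinh\beta>\gamma^2$.
\end{theorem}

\begin{proof}
Only the last part of the proof of Theorem~\ref{thm:main} changes. By~\eqref{eq:parity} and the identity theorem, each $\et_j^\tau(\cdot,\rho)$ continues to a $\pi$-periodic or $\pi$-antiperiodic analytic function on the strip $|\operatorname{Im}z|\le\beta$, still bounded by $2B\gamma^j$. Let $\omega(z)=\prod_i\sin(z-\theta_i)$, where $i$ runs over $n$ steps that precede step $j$ and are led by $\tau$. These $\theta_i$ are distinct modulo $\pi$, since the $2n$ points $\theta_i$ and $\theta_i-\pi$ are distinct. Therefore $\et_j^\tau(\cdot,\rho)/\omega$ is analytic and periodic in the strip, and its modulus is largest on the edges. There $|\omega|\ge(\sinh\beta)^n$, while $|\omega|\le1$ on the real line. Hence $\|\et_j^\tau\|_\infty\le2B\gamma^j(\sinh\beta)^{-n}$, and \eqref{eq:growth} gives the result.
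\end{proof}

For the value $\alpha=1/100$ recommended in~\cite{disk}, the radius $\beta=10$ is therefore enough, whereas the original hypothesis requires $\beta>202\pi\approx635$.

\section{Conclusions}
For functions with a bounded analytic continuation to a large stadium, geometric convergence of structure-preserving GE follows from a growth bound and a count of zeros. Examining the residual at the last step led by the more frequent sign removes the need to follow the even and odd parts together. The argument uses worst-case growth at every step, so it does not explain the near-optimal rates observed in~\cite{disk} for less regular functions.

\end{document}
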